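# Channel Memory in Two-User Slotted ALOHA with Transmission Control: The Gilbert-Elliott Envelope and the Symmetric Limit 2 − √2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the memory of the fading process can enlarge the stability region of slotted ALOHA. Two users with Bernoulli arrivals share a collision receiver over independent on-off channels, and each transmits with a fixed probability when its own channel is good. Over memoryless channels, stability requires $\sqrt{\lambda_1}+\sqrt{\lambda_2}\le1$. We show that negatively correlated Gilbert-Elliott channels can break this bound, and we determine the closed union of the stability regions over all Gilbert-Elliott channels. Its boundary consists of three explicit arcs, the middle one being $(1-\lambda_1)(1-\lambda_2)=1/2$. We then drop the Markov assumption. Over all independent, stationary and jointly ergodic on-off channels, the supremum of the total stable throughput with equal arrival rates is exactly $2-\sqrt2$, compared with $1/2$ without memory. We also show that two positively correlated Gilbert-Elliott channels have the same optimized region as memoryless ones, but that transmitting in every good slot no longer achieves it.

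## I. Introduction

The ALOHA protocol goes back to Abramson [1]. Tsybakov and Mikhailov [2] and Rao and Ephremides [3] studied its stability with two buffered users, the latter through dominant systems. After optimization over the transmission probabilities, the boundary of the stability region is $\sqrt{\lambda_1}+\sqrt{\lambda_2}=1$. Massey and Mathys [4] found the same curve for the capacity of the collision channel without feedback. The two-user region depends on the arrival processes only through their rates, under general assumptions reviewed by Bordenave, McDonald and Proutiere [5].

Fanous and Ephremides [6] placed the users on Gilbert-Elliott channels and let each adapt its transmission probability to its own channel state. Their region depends on the channels' transition probabilities only through the stationary probabilities. They conclude that, when the channels are mostly bad, it is optimal to transmit in every good slot. Jeon and Ephremides [7] added estimation errors and allowed arbitrary stationary correlation in time. Both derivations treat the queue lengths as independent of the current channel states. This is exact for memoryless channels. With memory, however, the state of one channel carries information about how often the other user has recently been blocked.

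In this paper, we ask which channel memory is best for ALOHA and how much it can gain. We answer this completely within the Gilbert-Elliott family (Theorem 1). For equal arrival rates, we answer it among all independent, stationary and jointly ergodic on-off channels (Theorem 2). The best pair consists of one channel that alternates between good and bad and one that never fades. Along the way, we find that the optimized collision-channel region of [6] is correct for nonnegative correlations, while its formula for fixed transmission probabilities generally is not.

Protocols that back off after a failed transmission are known to exceed the square-root curve, as in Seddik [8] and Stahlbuhk, Shrader and Modiano [9]. Here an acknowledgment only removes a packet from its queue, and our upper bounds do not apply to such protocols. The optimality of a regular pattern recalls the work of Hajek [10] and of Altman, Gaujal and Hordijk [11]. Their results cover convex costs such as the mean queue length. Our cost is the indicator of a nonempty queue, which is not convex, and we optimize over two independent processes at once.

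Section II gives the model. Section III calculates the effect of memory for given Gilbert-Elliott channels, and Section IV optimizes over those channels. Section V treats arbitrary memory and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

User $i\in\{1,2\}$ has an infinite buffer and receives a packet at the start of each slot with probability $\lambda_i>0$. Its channel state is $S_i(t)\in\{0,1\}$, where 1 means good. The processes $S_1$ and $S_2$ are independent, stationary and jointly ergodic, with $\pi_i=\Pr[S_i(t)=1]>0$.

In a good slot, user $i$ is *active* with probability $q_i>0$. An active user transmits if it has a packet. Two simultaneous transmissions both fail, and a lone transmission of user $i$ succeeds with probability $f_i>0$. Arrivals and coin tosses are independent of each other, across slots, and of the channels. A rate pair is *stable* if the queue lengths, started from zero, are bounded in probability.

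By induction on time, neither queue gets longer if we delete arrivals, raise $f_i$, or suppress transmissions in bad slots, which always fail. So nothing is lost by excluding such transmissions, and we may take $f_1=f_2=1$ in upper bounds.

Let $x_t$ and $y_t$ indicate that users 1 and 2 are active, and write
$$p=\pi_1q_1,\qquad r=\pi_2q_2,\qquad \omega=1-r .$$
The service rates when both users are saturated are $s_1=f_1p(1-r)$ and $s_2=f_2r(1-p)$.

In the first dominant system of [3], user 1 sends dummy packets when it has no real ones. For this system we write $\lambda=\lambda_2$ and $\nu=1-\lambda$. Let $A_t$ be the arrival indicator of user 2, let $W_t$ be its queue length at the end of slot $t$, and let $Q_t=W_{t-1}+A_t$.

We use Loynes' theorem [12] in the following form. A recursion $W_t=(W_{t-1}+\zeta_t)^+$, with stationary ergodic increments of negative mean, has a finite stationary solution. The solution started from zero lies below it and eventually coincides with it. For $\lambda<s_2$, the service rate of user 1 is therefore the stationary probability
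$$\mu_1(\lambda)=f_1\big(p\omega+\Pr[x_0=y_0=1,\ Q_0=0]\big)\ \ge\ s_1. \tag{1}$$
Let $\mathcal D_1=\{\lambda_2<s_2,\ \lambda_1<\mu_1(\lambda_2)\}$, and define $\mathcal D_2$ by exchanging the users.

**Lemma 1.** *Every point of $\mathcal D_1\cup\mathcal D_2$ is stable. If a pair is stable, then every positive pair that is strictly smaller in both coordinates lies in $\mathcal D_1\cup\mathcal D_2$.*

*Proof:* See Appendix A.

The stability region, by which we mean the closure of the set of stable pairs, is thus the closure of $\mathcal D_1\cup\mathcal D_2$.

## III. Effect of Memory on the Stability Region

A Gilbert-Elliott channel moves from good to bad with probability $\alpha_i\in[0,1]$ and from bad to good with probability $\beta_i\in(0,1]$. Then $\pi_i=\beta_i/(\alpha_i+\beta_i)$, and the memory parameter is $\rho_i=1-\alpha_i-\beta_i$. Joint ergodicity excludes only $\rho_1=\rho_2=-1$. For $|z|<1$, define
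$$U(z)=\sum_{k\ge1}z^k\Pr[y_k=1\mid y_0=1]=q_2\left(\frac{\pi_2z}{1-z}+\frac{(1-\pi_2)\rho_2z}{1-\rho_2z}\right).$$
The service rate obtained in [6] is
$$\mu_1^0(\lambda)=f_1p\left(1-\frac{\lambda}{f_2(1-p)}\right).$$

**Lemma 2.** *Let both channels be Gilbert-Elliott and let $0<\lambda<s_2$.*

*(a) If $\pi_1=1$ or $U(\nu\rho_1)=0$, then $\mu_1(\lambda)=\mu_1^0(\lambda)$. If $\pi_1<1$ and $U(\nu\rho_1)>0$, then $\mu_1(\lambda)<\mu_1^0(\lambda)$.*

*(b) If $q_1=1$, then*
$$\mu_1(\lambda)=f_1p\,\frac{1-p-\lambda/f_2-\omega\kappa}{1-p-\kappa},\qquad \kappa=\frac{U(\nu\rho_1)}{U(\nu\rho_1)-U(\nu)}. \tag{2}$$
*This exceeds $\mu_1^0(\lambda)$ when $U(\nu\rho_1)<0$.*

*(c) If $f_1=f_2=1$, then $u=\mu_1(\lambda)/p$ lies in $[\omega,1]$ and, with $\tau=\min(\pi_1,1-\pi_1)$,*
$$\lambda\le(1-p)(1-u)+\tau\lambda\Big(q_1+\frac{\omega}{r}\Big)(u-\omega). \tag{3}$$

*Proof:* See Appendix B.

Let $\mathcal R$ be the closed union of the stability regions over $(q_1,q_2)$. Let $\mathcal R_0$ be the same set for memoryless channels with the same $\pi_i$ and $f_i$. It is the region of [6, Lemma 1].

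**Corollary 1.** *For Gilbert-Elliott channels, $\mathcal R\supseteq\mathcal R_0$. Moreover:*

1. *If $\rho_1,\rho_2\ge0$, then $\mathcal R=\mathcal R_0$.*
2. *If $\rho_1>0$, $\rho_2\ge0$ and $\pi_1<1$, then $(q_1,q_2)=(1,1)$ does not achieve $\mathcal R$.*
3. *If $\rho_1<0\le\rho_2$, then $\mathcal R$ is strictly larger than $\mathcal R_0$.*

*Proof:* Take a point with $\lambda_2<s_2$ and $\lambda_1<\mu_1^0(\lambda_2)$. Lowering $q_2$ until $s_2$ just exceeds $\lambda_2$ puts it in the rectangle $(0,s_1)\times(0,s_2)$. Hence $\mathcal R_0$ is the closed union of these rectangles. By (1) they are stable for any memory, so $\mathcal R\supseteq\mathcal R_0$.

When $\rho_2\ge0$, the function $U(z)$ has the sign of $z$. Statement 1 follows from Lemma 2(a), applied to both dominant systems.

For statement 2, take $q_1=q_2=1$, $0<\lambda_2<s_2$ and $\mu_1(\lambda_2)<\lambda_1<\mu_1^0(\lambda_2)$. This point is in $\mathcal R_0$. It is outside the closure of $\mathcal D_1\cup\mathcal D_2$, because (2) is continuous and $\lambda_1>s_1$.

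For statement 3, note that for small $\lambda_2$ the boundary of $\mathcal R_0$ is $\mu_1^0$ with $q_1=1$. Lemma 2(b) exceeds it. ∎

For example, take $f_i=q_i=1$, $\pi_i=1/2$, $\rho_i=0.9$ and $\lambda_2=0.1$. The memoryless formula allows $\lambda_1<0.4$, as does TDMA, whereas (2) gives $\mu_1\approx0.297$. In general, as $\rho_1\to1$ with $\pi_1$ fixed, (2) tends to $s_1$. In slow fading, a lightly loaded user thus interferes almost as much as a saturated one.

## IV. The Best Gilbert-Elliott Channels

Put $\lambda^*=1-1/\sqrt2\approx0.293$ and
$$M(z)=\begin{cases}\dfrac{1-\sqrt z}{1+\sqrt z}, & 0\le z\le \frac14,\\[3mm] \dfrac{1-2z}{2(1-z)}, & \frac14\le z\le\lambda^*.\end{cases}$$

**Theorem 1.** *The closure of the set of rate pairs that are stable for some Gilbert-Elliott channels and some $q_i,f_i$ is*
$$\mathcal E=\big\{(\lambda_1,\lambda_2)\in\mathbb R_+^2:\ \min_i\lambda_i\le\lambda^*,\ \ \max_i\lambda_i\le M(\min_i\lambda_i)\big\}.$$

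*Proof:* See Appendix C.

Between $(1/4,1/3)$ and $(1/3,1/4)$, the boundary is the hyperbola $(1-\lambda_1)(1-\lambda_2)=1/2$. On the outer arcs, $M(z)$ is the memoryless boundary $(1-\sqrt z)^2$ divided by $1-z$.

In the extremal systems, the lighter user never fades, and the heavier user never has two bad slots in a row. The queue of user 2 is most likely to be empty just after a slot in which user 1 was silent, and that is exactly when the channel of user 1 is sure to be good.

## V. Channels with Arbitrary Memory

The outer arcs can be improved by leaving the Markov family. Take $f_i=q_i=1$ and let channel 2 be always good. Let channel 1 consist of single bad slots separated by good runs of i.i.d. length $K\ge1$, so that $1-p=1/(1+\mathbf EK)$.

Let $w$ be the probability that queue 2 is empty at the end of a bad slot. Per cycle, the expected number of good slots with $Q=0$ is $w\,\mathbf E[\nu+\dots+\nu^K]$, and that of bad slots with $Q=0$ is $w\,\mathbf E\nu^{K+1}$. The latter slots have rate $1-p-\lambda$, so
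$$\mu_1(\lambda)=\frac{1-p-\lambda}{\lambda}\left(\frac1{\mathbf E\nu^K}-1\right).$$
For $0<\lambda<1/4$, the extremal channel of Theorem 1 has a nondegenerate geometric $K$. A law on two adjacent integers with the same mean has smaller $\mathbf E\nu^K$, and so gives $\mu_1(\lambda)>M(\lambda)$.

Our main result is that no improvement is possible at the symmetric point.

**Theorem 2.** *For any independent, stationary and jointly ergodic on-off channels, and any $q_i$ and $f_i$, every stable pair of Bernoulli arrival rates satisfies*
$$\min(\lambda_1,\lambda_2)\le1-\frac1{\sqrt2}.$$
*Conversely, if channel 1 alternates, channel 2 is always good, and $q_i=f_i=1$, then every pair $(\lambda,\lambda)$ with $\lambda<1-1/\sqrt2$ is stable.*

*Proof:* See Appendix E.

The proof uses only that $x$ and $y$ are independent, stationary, jointly ergodic and independent of the arrivals. The bound therefore also covers transmission rules based on private randomness and on a user's entire channel history, whenever the resulting $x$ and $y$ have these properties.

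The proof removes from the time axis all slots disturbed by the inactivity of user 2. What remains is governed by the following inequality for deterministic sequences.

**Lemma 3.** *Let $\lambda=\lambda^*$, $\nu=1-\lambda$ and $\eta=\lambda/\nu=\sqrt2-1$. Fix a binary word $b_1,\dots,b_N$ with $B$ ones. Consider an initially empty queue with Bernoulli$(\lambda)$ arrivals that is offered one service in each slot with $b_t=0$, and put $e_t=\Pr[Q_t=0]$. There is an absolute constant $C$ such that, for both $c=0$ and $c=\eta/4$,*
$$\sum_{t=1}^Nb_te_t\le\lambda N-c\,(2B-N)+\frac{\mathbf EW_N}{\nu}+C. \tag{4}$$

*Proof:* See Appendix D.

## VI. Conclusion

The stability of two-user ALOHA depends on channel memory and not only on the stationary probabilities. Within the Gilbert-Elliott family, the rates that some choice of channels can support form the region $\mathcal E$. With equal arrival rates, arbitrary memory in independent, jointly ergodic channels can raise the total throughput from $1/2$ to $2-\sqrt2$, and no further. We have not determined the full region for arbitrary memory. The outer arcs of $\mathcal E$ can be exceeded, and we conjecture that the middle arc cannot.

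## Appendix A: Proof of Lemma 1

This is the argument of [3], adapted to stationary channels. The dominant queues are no shorter than the original ones. Applying Loynes' theorem to queue 2 and then to queue 1 shows that $\mathcal D_1$ is stable, and likewise $\mathcal D_2$.

Suppose that $\lambda_2<s_2$ and $\lambda_1>\mu_1(\lambda_2)$. In the dominant system, the service opportunities of user 1 have frequency $\mu_1(\lambda_2)$ and are independent of its arrivals. So for some $T$, with positive probability, its cumulative arrivals exceed its cumulative opportunities at all times after $T$, by an amount tending to infinity.

This event keeps positive probability if we also require an arrival to user 1 in each of the first $T$ slots. Then no dummy packet is ever sent, the original and dominant systems coincide, and queue 1 diverges. The same argument with both users saturated shows that a pair with $\lambda_1>s_1$ and $\lambda_2>s_2$ is unstable.

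Now let $(\lambda_1,\lambda_2)$ be stable and let $0<\lambda_i'<\lambda_i$. By symmetry we may assume $\lambda_2\le s_2$. Then $\lambda_2'<s_2$, and $(\lambda_1,\lambda_2')$ is stable. Hence $\lambda_1'<\lambda_1\le\mu_1(\lambda_2')$. ∎

## Appendix B: Proof of Lemma 2

Drop the index 1 from $S_1,\pi_1,\rho_1,q_1$, and put $\xi=S-\pi$. The slots with $y_t=1$ form a renewal process. Its gap $g$ has mean $1/r$ and generating function $G=U/(1+U)$, which has the same sign as $U$. All probabilities in this appendix refer to the stationary system observed at these slots.

During a gap $g$, the number of arrivals is binomial with parameters $g$ and $\lambda$, and the conditional mean of $\xi$ is multiplied by $\rho^g$. Hence, for $0\le z\le1$,
$$\mathbf E z^Q=G(\nu+\lambda z)\,\mathbf Ez^W,\qquad \mathbf E[\xi z^Q]=G\big(\rho(\nu+\lambda z)\big)\,\mathbf E[\xi z^W]. \tag{5}$$

Let $e=\Pr[Q=0]$, $e_1=\Pr[Q=0\mid S=1]$ and $a=e_1-e$. By (1),
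$$u:=\frac{\mu_1(\lambda)}{f_1p}=\omega+re_1\in[\omega,1].$$
Departures from queue 2 balance its arrivals, so $\lambda/f_2=r(1-p-e+pe_1)$. Equivalently,
$$\lambda/f_2=(1-p)(1-u)+ra. \tag{6}$$
Thus $\mu_1-\mu_1^0$ has the sign of $a$.

Put $G_0=G(\nu)$ and $G_1=G(\nu\rho)$. The case in which $\rho=-1$ and $g$ is always even is excluded by joint ergodicity, so $G_1<G_0$ and $G(\rho)<1$. Let
$$d=\Pr[Q=1,W=0],\qquad d_1=\Pr[S=1,Q=1,W=0].$$
At $z=0$, (5) reads $e=G_0(e+d)$ and $\pi a=G_1(\pi a+d_1-\pi d)$. Eliminating $d$ and $e$ gives
$$a=\frac{-G_1}{G_0-G_1}\left[(1-G_0)e_1-\frac{G_0d_1}{\pi}\right]. \tag{7}$$

*Part (a).* If $\pi=1$ or $G_1=0$, then $a=0$. Suppose that $\pi<1$ and $G_1>0$. We have $\xi(1-qS)=k\xi-v$, where $k=1-q(1-\pi)>0$ and $v=q\pi(1-\pi)>0$. Set $h=f_2(1/z-1)$ and $\gamma=G(\rho(\nu+\lambda z))$. Since
$$\mathbf E[\xi z^W]=\mathbf E[\xi z^Q]+h\,\mathbf E[\xi(1-qS)z^Q;\,Q>0],$$
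the second identity in (5) becomes
$$\pi a(1-\gamma)+\big(1-\gamma(1+hk)\big)\mathbf E[\xi z^Q;\,Q>0]=-\gamma hv\,\mathbf E[z^Q;\,Q>0].$$
The function $\gamma(1+hk)$ tends to infinity as $z\downarrow0$ and equals $G(\rho)<1$ at $z=1$. Choose $z\in(0,1)$ where it equals 1. There $0<\gamma<1$ and the right side is negative, so $a<0$.

*Part (b).* If $q=1$, then $d_1=0$ and (7) gives $a=\kappa e_1$. Equation (6) becomes
$$(1-p-\kappa)(u-\omega)=(1-p)r-\lambda/f_2>0.$$
This proves (2) and shows that $e_1>0$. If $U(\nu\rho)<0$, then $\kappa>0$, and so $a>0$.

*Part (c).* If $G_1\ge0$, then $a\le0$ by part (a), and (3) follows from (6).

Suppose that $G_1<0$. Then $\rho<0$ and $|G_1|\le|\rho|G_0$, so
$$\frac{-G_1}{G_0-G_1}\le\frac{|\rho|}{1+|\rho|}=\frac{\alpha_1+\beta_1-1}{\alpha_1+\beta_1}\le\tau .$$
The arrival in the current slot is independent of the channels and of the earlier backlog. Therefore
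$$d_1=(1-q)\Pr[S=1,Q=1]\ge(1-q)\frac{\lambda}{\nu}\,\pi e_1.$$
Also $G_0/\nu=\mathbf E\nu^{g-1}\ge1-\lambda\omega/r$. The bracket in (7) is thus at most
$$e_1\Big[1-\frac{G_0}{\nu}(1-q\lambda)\Big]\le e_1\lambda\Big(q+\frac\omega r\Big).$$
Substituting in (6) and using $re_1=u-\omega$ gives (3). ∎

## Appendix C: Proof of Theorem 1

*Achievability.* Take $q_i=f_i=1$, $\pi_2=1$ and $\beta_1=1$. Then $p=1/(1+\alpha_1)$ can be any number in $[1/2,1)$, and $\kappa=\lambda(1-p)$. For $\lambda<1-p$, (2) gives
$$(1-\lambda)\,\mu_1(\lambda)=p\Big(1-\frac{\lambda}{1-p}\Big).$$
The choice $1-p=\min(\sqrt\lambda,1/2)$ yields $\mu_1(\lambda)=M(\lambda)$ for $0<\lambda\le\lambda^*$. Exchanging the users gives the other half of $\mathcal E$.

*Converse.* Take $f_i=1$ and write $\mu=\mu_1(\lambda)=pu$. The set $\mathcal E$ is closed, symmetric, and preserved by lowering a coordinate. By Lemma 1, it suffices to show that $(\mu,\lambda)\in\mathcal E$.

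Since $u\le1$, we have $u-\omega\le ru$. Using $q_1+\omega/r\le1/r$ and $\tau\le1-p$ in (3) gives $\lambda\le(1-p)(1-u+\lambda u)$. Hence
$$(1-\lambda)\mu\le p\Big(1-\frac{\lambda}{1-p}\Big)\le(1-\sqrt\lambda)^2. \tag{8}$$

Using instead $\tau q_1\le p$ and $\tau\le1/2$, the last term of (3) is at most $\lambda(\mu-p\omega+\omega u/2)$. Since $\lambda\omega\le r\omega\le1/4$, we get
$$(1-\mu)\lambda\le(1-p)(1-u)+\tfrac18(u-2p)^+. \tag{9}$$
Now $(1-p)(1-u)=(1-\sqrt\mu)^2-(\sqrt u-\sqrt p)^2$, and
$$8(\sqrt u-\sqrt p)^2-(u-2p)=7u-16\sqrt{up}+10p\ge0 .$$
So $(1-\mu)\lambda\le(1-\sqrt\mu)^2$. Together with (8), this settles the case $\min(\lambda,\mu)\le1/4$.

It remains to prove that $(1-\lambda)(1-\mu)\ge1/2$ when $\lambda,\mu>1/4$.

If $p\ge1/2$, the middle expression in (8) is decreasing in $p$ on $[1/2,1)$. Hence $(1-\lambda)\mu\le1/2-\lambda$, which is the claim.

If $p<1/2$, then $u=\mu/p>1/2$, and
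$$(1-p)(1-u)=\tfrac12-\mu-(1-2p)\big(u-\tfrac12\big).$$
When $u>2p$, we have $u^2>2\mu>1/2$, so $u-1/2>1/8$. Since also $u-2p\le1-2p$, it follows in all cases that $(u-2p)^+/8\le(1-2p)(u-1/2)$. Then (9) gives $(1-\mu)\lambda\le1/2-\mu$, which is again the claim. ∎

## Appendix D: Proof of Lemma 3

Here $\nu^2=1/2$ and $\nu-\lambda=\eta=(1-\eta^2)/2$. Put
$$\theta_1=\frac1{2(1+\eta^2)}=\frac12-\frac\lambda4=0.4267\ldots$$
For $t\ge2$, let $\Delta_t=b_{t-1}+b_t-1$. We will show that, for $\theta\in\{\theta_1,1/2\}$ and an absolute constant $C_0$,
$$\sum_{t=2}^N\Delta_t(e_t-\theta)\le C_0. \tag{10}$$

*Step 1: (10) implies (4).* If $b_t=1$, then $e_{t+1}=\nu e_t$. Counting unused services gives $\sum_t(1-b_t)e_t=N-B-\lambda N+\mathbf EW_N$. Also $b_{t-1}=(1-b_t)+\Delta_t$ and $\sum_t\Delta_t\le2B-N+1$. Therefore
$$\nu\sum_{t=1}^Nb_te_t\le1+\sum_{t=2}^Nb_{t-1}e_t\le\Big(\frac12-\lambda\Big)N-\Big(\frac12-\theta\Big)(2B-N)+\mathbf EW_N+C_0+2 .$$
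Since $1/2-\lambda=\lambda\nu$, this is (4).

*Step 2: crossings.* Define $L_1=0$ and $L_t=L_{t-1}+\Delta_t$. Call $t\ge2$ a *crossing of level* $h$ if $\{L_{t-1},L_t\}=\{h-1,h\}$. At an up-crossing, $b_{t-1}=b_t=1$, so
$$e_t=\tfrac12\Pr[W_{t-2}=0]\le\tfrac12. \tag{11}$$
At a down-crossing, $b_{t-1}=b_t=0$. The crossings of each level alternate in direction.

Let $X(s,t)=\sum_{i=s}^t(1-2A_i)$. The queue length $Q_t$ is the maximum over $1\le s\le t$ of the integers
$$\sum_{i=s}^tA_i-\sum_{i=s}^{t-1}(1-b_i)=\tfrac12\big(1-b_t+L_t-L_s-X(s,t)+b_s\big).$$
At a crossing of level $h$ in either direction, $1-b_t+L_t=h$. Since $b_s\in\{0,1\}$, at such a crossing and for every integer $j\ge0$,
$$Q_t\le j\iff X(s,t)+2j\ge h-L_s\quad\text{for all }1\le s\le t. \tag{12}$$

Read backwards from $t$, the sums $X(s,t)$ form a simple random walk $V_1,V_2,\dots$ started from 0, with upward probability $\nu$. We extend it to infinitely many steps. It stays nonnegative forever with probability $1-\eta$, and stays positive forever with probability $\nu-\lambda=\eta$. From height $j>0$, it avoids 0 with probability $1-\eta^j$.

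If the first crossing $t$ of a level is downward, (12) gives $e_t\ge1-\eta>1/2$. If it is upward, (12) gives $e_t\le\Pr[V_1,\dots,V_t>0]$. This bound tends to $\eta<\theta_1$, so it is below $\theta_1$ for all $t$ larger than an absolute constant $C_0$.

Now fix a down-crossing $t$. Let $t^-$ and $t^+$ be the previous and next crossings of the same level, when they exist. Both are upward.

*Step 3: comparison with $t^-$.* Let $n=t-t^-+2\ge4$. On the event $W_{t^--2}=0$ the queue restarts, so only the indices $s\ge t^--1$ matter in (12). We have $L_s\ge h$ for $t^-\le s<t$, and $L_s=h-1$ for $s=t^--1$ and $s=t$. Hence, on this event, $Q_t=0$ whenever $V$ stays nonnegative and $V_n\ne0$.

The probability that $V$ is nonnegative up to time $2k$ and is zero at that time is $\frac1{k+1}\binom{2k}k(\lambda\nu)^k$. It decreases in $k$ because $4\lambda\nu<1$, and it equals $\lambda^2$ at $k=2$. By independence and (11),
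$$e_t\ge(1-\eta)(1-\lambda^2)\Pr[W_{t^--2}=0]\ge1.07\,e_{t^-}. \tag{13}$$

*Step 4: comparison with $t^+$.* Since $L_{t^+}-L_t=1$, $b_t=0$ and $b_{t^+}=1$, the number $n=t^+-t$ is even. Read the walk backwards from $t^+$. We have $L_s\le h-1$ for $t\le s<t^+$. By (12), the event $Q_{t^+}=0$ requires $V_1,\dots,V_n>0$. When $V_n=2$, it also requires $Q_t\le1$, an event independent of these $n$ steps.

Let $P_2$ and $P_4$ be the probabilities that $V_1,\dots,V_n>0$ with $V_n=2$ and with $V_n\ge4$, respectively. Then
$$e_{t^+}\le P_2\Pr[Q_t\le1]+P_4 .$$
Decomposing the probability of staying positive forever gives
$$P_2(1-\eta^2)+P_4(1-\eta^4)\le\tfrac12(1-\eta^2).$$
Thus $P_2\le1/2$ and $P_4\le(1/2-P_2)/(1+\eta^2)$. Finally,
$$\Pr[Q_t\le1]\le1-\lambda\Pr[W_{t-1}\ge1]=\nu+\eta e_t.$$
Maximizing over $P_2\in[0,1/2]$, we obtain
$$e_{t^+}\le\max\Big(\theta_1,\ \frac{\nu+\eta e_t}2\Big)\le\max\big(\theta_1,\ 0.354+0.208\,e_t\big). \tag{14}$$

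*Step 5: summation.* We claim that every down-crossing satisfies
$$e_t-\theta\ \ge\ (e_{t^+}-\theta)^+-(\theta-e_{t^-})^+, \tag{15}$$
where a term is omitted if its crossing does not exist.

If $t^-$ does not exist, (15) follows from $e_t>1/2$ and (11). Otherwise, (15) says that
$$e_t\ge\min(\theta,e_{t^-})+(e_{t^+}-\theta)^+ .$$
If the last term is absent or zero, this follows from (13). If it is positive, then $\theta=\theta_1$ by (11), and $e_{t^+}\le0.354+0.208e_t$ by (14). There are two cases.

- If $e_t\ge0.45$, then $e_{t^+}\le e_t$, which suffices.
- If $e_t<0.45$, then $e_{t^+}-\theta_1\le0.208e_t-0.072\le0.048e_t$. By (13), $e_{t^-}\le0.94e_t$. The sum of these two bounds is at most $e_t$.

Now sum (15) over all down-crossings of all levels. Each up-crossing occurs at most once as $t^-$. It occurs exactly once as $t^+$, unless it is the first crossing of its level. By Step 2, those first crossings contribute at most $C_0$ to the sum of $(e_t-\theta)^+$. Hence
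$$\sum_{\text{up-crossings}}(e_t-\theta)\le\sum_{\text{down-crossings}}(e_t-\theta)+C_0,$$
which is (10). ∎

## Appendix E: Proof of Theorem 2

Achievability is the case $\alpha_1=\beta_1=1$ of Appendix C.

For the upper bound, take $f_i=1$. If a stable pair had both rates above $\lambda^*$, Lemma 1 would put $(\lambda^*,\lambda^*)$ in $\mathcal D_1\cup\mathcal D_2$. By symmetry, it suffices to prove that
$$\mu_1(\lambda)\le\lambda\qquad\text{when }\lambda=\lambda^*<(1-p)r .$$
Run the first dominant system from empty during slots $1,\dots,T$. Since $W_T\le T$ is bounded in probability, $\mathbf EW_T/T\to0$. Below, all fractions of time are expectations, and we omit terms that vanish as $T\to\infty$.

*Step 1: splitting the queue.* Set $Z_0=0$. Call slot $t$ *free* if $y_t=1$ and $Z_{t-1}=0$. Define
$$Z_t=\begin{cases}0,& t\text{ free},\\ Z_{t-1}+A_t-y_t(1-x_t),&\text{otherwise}.\end{cases}$$
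By induction, $0\le Z_t\le W_t$. The difference $W-Z$ does not change in a slot that is not free. In a free slot it equals $W$, and it evolves as a queue that is served when $x_t=0$. Every slot with $y_t=1$ and $Q_t=0$ is free.

Attach two independent Bernoulli$(\lambda)$ variables to each slot. Use the first as $A_t$ if the slot is free, and the second otherwise. Whether a slot is free is determined by $x$, $y$ and earlier arrivals, so this leaves the law of the system unchanged.

The set of free slots is now a function of $x$, $y$ and the second variables. Conditionally on these, $W-Z$ observed on the free slots is the queue of Lemma 3, for the word formed by the values of $x$ in those slots.

Let $n$ be the fraction of slots that are free. Let $m$ be the fraction that are not free and have $x_t=y_t=1$. The fraction that are free and have $x_t=1$ is then $pr-m$. From (1) and Lemma 3, for $c\in\{0,\eta/4\}$,
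$$\mu_1(\lambda)\le p\omega+\lambda n-c\,\big(2(pr-m)-n\big). \tag{16}$$

*Step 2: two balance equations.* The queue $Z$ gains packets at rate $\lambda(1-n)$ and loses them at rate $1-n-\omega-m$. Hence
$$n=1-\sqrt2\,(\omega+m). \tag{17}$$

Define $Z'$ by the same rules as $Z$, with the same $y$ and $A$, but with $x$ replaced by zero. Then $Z'_t\le Z_t$ by induction. Indeed, a slot that is free for $Z'$ has $Z'_t=0$. Any other slot is free for neither process, and there $Z'$ receives at least as much service as $Z$.

Let $\Gamma=\{t:\ y_t=1,\ Z'_{t-1}>0\}$, and let $\gamma$ be its fraction of time. Balance for $Z'$ gives $\gamma=\lambda(\omega+\gamma)$, so $\gamma=\eta\omega$. No slot of $\Gamma$ is free for $Z$. Moreover, $\Gamma$ is a function of $(y,A)$, and is therefore independent of $x$. It follows that
$$m\ge p\,\eta\,\omega. \tag{18}$$

*Step 3: conclusion.* Substitute (17) in (16). The coefficient of $m$ is $-\eta+c(2-\sqrt2)<0$, so we may replace $m$ by its lower bound (18). With $\varepsilon=2p-1$, and using $1-\eta^2=2\eta$, we get
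$$\mu_1(\lambda)-\lambda\le\eta\omega\varepsilon-c\,\Big[\varepsilon+\omega\big(\lambda-(3\nu-1)\varepsilon\big)\Big].$$
If $\varepsilon\le0$, the choice $c=0$ finishes the proof. If $\varepsilon>0$, the choice $c=\eta/4$ gives
$$\frac4\eta\big(\mu_1(\lambda)-\lambda\big)\le\omega\big(3(1+\nu)\varepsilon-\lambda\big)-\varepsilon. \tag{19}$$
The right side is negative if $3(1+\nu)\varepsilon\le\lambda$. Otherwise we use the condition $\lambda<(1-p)r$, which reads $\omega<(\eta-\varepsilon)/(1-\varepsilon)$. The right side of (19), multiplied by $1-\varepsilon$, is then at most
$$(\eta-\varepsilon)\big(3(1+\nu)\varepsilon-\lambda\big)-\varepsilon(1-\varepsilon)=-\Big(\sqrt{3\nu+2}\;\varepsilon-\sqrt{3\nu-2}\Big)^2\le0 .$$
The identity uses $(1+\nu)\eta=\nu$, $\eta\lambda=3\nu-2$ and $\nu^2=1/2$. Hence $\mu_1(\lambda^*)\le\lambda^*$. ∎
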